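\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\begin{document}
\title{Motion Planning for Identification of Linear Classifiers: A Counterexample and a Short Proof of Corrected Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent moves in the plane and measures on which side of an unknown line it stands. Raghavan and Johansson proposed a greedy algorithm for steering it, and stated that with noiseless labels the estimated line converges to the true line. That statement is false, so it has no proof at full strength. This paper contains: (i) a counterexample in which every one step problem has a unique solution and yet no estimator can identify the line; (ii) a corrected statement for arbitrary dynamics, with a proof in three short paragraphs; (iii) a proof that the corrected constraints can be met by any approximately controllable agent; (iv) a second counterexample which uses the unicycle and the control weight of the original paper.
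\end{abstract}

\section{Introduction}
\subsection{Motivation}
The classifiers which agree with a data set form its version space \cite{mitchell}. In \cite{cal}, labels are requested only at points where these classifiers disagree. Halfspaces are learnt from freely placed queries in \cite{chen}. For a sensor that pays for travel, \cite{lipor} locates a threshold by cutting the interval of uncertainty at a fixed fraction of its length, and assembles a planar boundary from several such searches. The fractions are optimized in \cite{kearns}. Navigation around a separating curve by a discrete time integrator is studied in \cite{sartori}.

In \cite{rj}, Raghavan and Johansson treat an agent with general known dynamics. Their algorithm, called CFC, alternates between two greedy control problems and visits only points whose labels cannot yet be deduced. Their main theoretical result is its convergence \cite[Proposition IV.1]{rj}. Convergence is also announced in the abstract of the conference version \cite{rjcdc}; all statements below refer to \cite{rj}. We know of no other proof and of no earlier correction.

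\subsection{Problem Considered}
Let the true line have slope $\rho^*$ and intercept $c^*$, and let $\rho_m,c_m$ be the estimates after $m$ steps of CFC. The claim of \cite{rj} is that
\begin{equation}\label{eq:claim}
\lim_{m\to\infty}\rho_m=\rho^*,\qquad \lim_{m\to\infty}c_m=c^*.
\end{equation}
No condition is placed on the dynamics. The argument given there observes that the sets of points with known labels grow strictly, and infers that they exhaust the two sides of the line. Strict growth does not imply this, because successive measurements may remove ever smaller slivers of uncertainty. We ask whether \eqref{eq:claim} holds nevertheless and, if not, what makes it hold.

\subsection{Contributions}
We show that \eqref{eq:claim} fails for CFC even on a bounded, infinite run with unique optimal actions and a change of label at every step (Proposition \ref{prop:counter}). For the unchanged algorithm we prove an alternative: either all consistent estimates converge, or a continuum of lines produce identical data (Proposition \ref{prop:alt}).

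We then prove \eqref{eq:claim} for a corrected algorithm (Proposition \ref{prop:main}). It keeps the switching rule and all the constraints of CFC. The principal change is that a measurement must avoid a fixed fraction at each end of the interval of uncertainty. We also require a bounded range of abscissas and a minimum length for the moves along the line, and we change the four points from which the estimate is formed. This is a correction of the statement in \cite{rj}, not a proof of it.

The proof rests on one scalar inequality. It needs no close pairs of opposite labels and no polar coordinates. Cutting at a fixed fraction is the idea behind bisection and \cite{lipor}. Passing to the limit in a cut along a convergent subsequence is familiar from cutting plane methods \cite{kelley}. Fixing the line at two separated places is the plan of \cite{rj}. No result from these works is used in our proofs.

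\subsection{Outline}
Section \ref{sec:form} fixes the notation. Section \ref{sec:analysis} analyzes CFC. Section \ref{sec:alg} gives the corrected algorithm and its convergence, and does not depend on Section \ref{sec:analysis}. Section \ref{sec:ex} treats the unicycle, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}
\subsection{Identification of the Classifier}
We identify a line with the function $f(x)=\rho x+c$ and with the point $(\rho,c)$. The true line is $f^*$, and the label of $(x,z)$ is $\sgn(z-f^*(x))$. Four points are given: $p_1,p_4$ with label $-1$ and $p_2,p_3$ with label $1$. To obtain the initial bounds on the slope that CFC needs, we assume that some vertical line strictly separates $p_1,p_2$ from $p_3,p_4$.

The agent is at $\zeta(t)=(x(t),z(t))$, where
\[
\zeta(0)=p_1,\qquad \zeta(t+1)=\phi(\zeta(t),u(t)),\quad u(t)\in\mathcal U .
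\]
A line is a \emph{candidate} at stage $t$ if it gives the correct labels to $p_1,\dots,p_4,\zeta(1),\dots,\zeta(t)$. The sets $V_t$ of candidates are convex, decrease with $t$ and contain $f^*$. They are open as long as no label $0$ has been measured. Every candidate has a slope between those of $p_1p_3$ and $p_2p_4$, so $V_0$ is bounded. Put $K=\sup_{V_0}|\rho|$ and
\begin{gather*}
L_t(x)=\inf_{f\in V_t}f(x),\qquad U_t(x)=\sup_{f\in V_t}f(x),\\
W_t(x)=U_t(x)-L_t(x).
\end{gather*}
The functions $L_t$ and $U_t$ are $K$-Lipschitz. The \emph{regions of certainty} are $\{z\ge U_t(x)\}$ and $\{z\le L_t(x)\}$. We call the remaining points \emph{uncertain}. By convexity, each uncertain point lies on a candidate. When $V_t$ is open, each point of a candidate is uncertain.

The bound $E_{\rho,t}$ on the direction of the line may be any set of angles, computed from the data, with
\[
\{\arctan\rho:(\rho,c)\in V_t\}\subseteq E_{\rho,t}\subseteq[-\kappa,\kappa],
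\]
where $\kappa=\arctan K$. Our results hold for every such choice.

\subsection{The Control Problems}
Both one step problems of \cite{rj} maximize
\begin{equation}\label{eq:obj}
\|\zeta(t+1)-\zeta(t)\|^2-\varrho\|u\|^2
\end{equation}
over the actions $u$ for which $\zeta(t+1)$ is uncertain. In $P1$ the angle of the move, that is, the arctangent of its slope, must lie outside $E_{\rho,t}$. In $P2$ it must lie inside $E_{\rho,t}$. A vertical move has angle $\pm\pi/2$.

CFC stores a label, initially $-1$. It solves $P1$ until it measures the opposite label. It then stores that label, solves $P2$ once, and starts again. Its estimate is formed from the two shortest pairs of data points with opposite labels: it bisects the angle that one pair subtends at the crossing of the diagonals of their quadrilateral.

Statement \eqref{eq:claim} presupposes an infinite run. \emph{Such a run has only the labels $\pm1$.} Indeed, after a label $0$ the next problem is $P1$. All candidates then pass through the agent, so every move to an uncertain point follows a candidate, and $P1$ is infeasible.

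\section{Analysis of the Problem}\label{sec:analysis}
The objective \eqref{eq:obj} rewards long moves. It can therefore drive the agent to the edge of the uncertain set, where a label says very little. Take $\varrho\in[0,1]$, $\mathcal U=\{0,1\}\times[-1,1]$ and
\begin{gather*}
\phi\big((x,z),(s,v)\big)=\Big(s,\ \frac{1+|z|}{2}\,v\Big),\\
p_1=(0,-2),\ p_2=(0,2),\ p_3=(1,2),\ p_4=(1,-2).
\end{gather*}

\begin{proposition}\label{prop:counter}
For this agent, all true lines with $|f^*(0)|\le1$ and $|f^*(1)|\le1$ produce the same infinite run of CFC and the same labels. Each problem on the run has a unique solution. Hence any estimator satisfies \eqref{eq:claim} for at most one of these lines.
\end{proposition}
\begin{proof}
Let $r_t=1+2^{-t}$, so that $r_{t+1}=(1+r_t)/2$. We show by induction that $z(t)=(-1)^{t+1}r_t$. This holds at $t=0$. Suppose it holds up to stage $t$. Then every data point has $x\in\{0,1\}$, $|z|\ge r_t$ and label $\sgn z$. So every line with $|f(0)|,|f(1)|<r_t$ is a candidate.

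The action $(s,v)$ leads to $(s,r_{t+1}v)$, which is therefore uncertain. If $s=x(t)$, the move is vertical. Otherwise its slope has modulus at most $r_t+r_{t+1}<2r_t$, and is the slope of a candidate. Thus $P1$ forces $s=x(t)$, $P2$ forces $s=1-x(t)$, and neither restricts $v$. Up to a constant, \eqref{eq:obj} equals
\[
(r_{t+1}^2-\varrho)v^2-2r_{t+1}z(t)v .
\]
Since $r_{t+1}^2>\varrho$, the unique maximizer is $v=-\sgn z(t)$. This completes the induction. The labels alternate whichever of the lines is true, so the order of the problems, and with it $x(t)$, is also the same for all of them.
\end{proof}

On this run every step adds a new point to a region of certainty. Yet the square $[0,1]\times[-1,1]$ stays uncertain forever, and data points of opposite labels stay more than $2$ apart. The fault lies with the algorithm. The agent can always reach any height in $[-\frac12,\frac12]$ at $x=0$ or $x=1$, so bisection would identify every line with $|f^*(0)|,|f^*(1)|\le\frac12$.

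For an infinite run and a consistent estimator, this kind of ambiguity is the only obstacle.

\begin{proposition}\label{prop:alt}
Consider an infinite run of CFC, with any dynamics and with ties broken by a fixed rule. Either $\diam V_m\to0$, so that \eqref{eq:claim} holds for every choice of $(\rho_m,c_m)\in V_m$, or a continuum of true lines produce this same run and these same labels.
\end{proposition}
\begin{proof}
If $\diam V_m\not\to0$, then by convexity some circle centred at $f^*$ meets all the $V_m$. By compactness it contains a point $g$ of all their closures. The line $g$ satisfies every label inequality weakly, and $f^*$ satisfies it strictly. So each line in the segment $[f^*,g)$ is a candidate at every stage. By induction on $t$, it produces the same run.
\end{proof}

\section{Algorithms}\label{sec:alg}
\subsection{Convergence}
Fix an interval $[a,b]$ containing the abscissas of the four given points, and numbers $0<\alpha<\frac12$ and $0<\delta<\frac{b-a}{2}$. Write $(x',z')=\zeta(t+1)$. To both $P1$ and $P2$ we add
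\begin{gather}
L_t(x')+\alpha W_t(x')\le z'\le U_t(x')-\alpha W_t(x'),\tag{C1}\label{C1}\\
a\le x'\le b.\tag{C2}\label{C2}
\end{gather}
To $P2$ alone we add
\begin{equation}
|x'-x(t)|\ge\delta.\tag{C3}\label{C3}
\end{equation}
Call the new problems $P1'$ and $P2'$.

For suitable $a,b,\delta$, constraint \eqref{C2} is automatic for an agent confined to a bounded region. Constraint \eqref{C3} is automatic if its nonzero moves have length bounded below, because moves in $P2$ have slope of modulus at most $K$. The essential addition is the margin \eqref{C1}. It cannot be dropped, since the run in Proposition \ref{prop:counter} satisfies the other two.

\begin{algorithm}
\caption{CFC with a margin}\label{alg}
\begin{algorithmic}[1]
\State $\zeta(0)\gets p_1$, $\mathit{Label}\gets-1$
\Loop
\Repeat
\State Make a move feasible for $P1'$ and measure.
\Until{the measured label is $-\mathit{Label}$}
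\State $\mathit{Label}\gets-\mathit{Label}$
\State Make a move feasible for $P2'$ and measure.
\EndLoop
\end{algorithmic}
\end{algorithm}

The moves in Algorithm \ref{alg} may maximize \eqref{eq:obj}, but only their feasibility is used. As before, an infinite run has no label $0$.

The estimate $f_m=(\rho_m,c_m)$ is any line with
\begin{equation}\label{eq:est}
L_m(x)\le f_m(x)\le U_m(x)\quad\text{for }x=a\text{ and }x=b.
\end{equation}
Every candidate qualifies. So does the bisector of \cite{rj}, if it is formed from the four endpoints of these two vertical intervals. They span a trapezoid, and the bisector runs inside the two opposite angles that the intervals subtend at the crossing of its diagonals. We do not use the two shortest pairs, because nothing keeps those pairs apart.

\begin{proposition}\label{prop:main}
For any dynamics, any action set and any true line, every infinite run of Algorithm \ref{alg} satisfies $\rho_m\to\rho^*$ and $c_m\to c^*$.
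\end{proposition}
\begin{proof}
The widths $W_t$ decrease to a limit $W\ge0$. A label $1$ at $(x',z')=\zeta(t+1)$ gives $U_{t+1}(x')\le z'$, and a label $-1$ gives $L_{t+1}(x')\ge z'$. In either case \eqref{C1} yields
\begin{equation}\label{eq:cut}
W_{t+1}(x')\le(1-\alpha)W_t(x').
\end{equation}
By \eqref{C2} the sequence $x(t)$ has a cluster point. Let $\xi$ be any such point. All the $W_t$ are $2K$-Lipschitz, so along a subsequence \eqref{eq:cut} tends to $W(\xi)\le(1-\alpha)W(\xi)$. Hence $W(\xi)=0$.

Both labels occur infinitely often. Otherwise $f^*$ could be shifted vertically by some $\eta>0$ towards the finitely many points of one label without reaching them. The shifted line would remain a candidate forever, giving $W(\xi)\ge\eta$. So the inner loop always ends and $P2'$ is used infinitely often. By \eqref{C3}, the sequence $x(t)$ has two distinct cluster points.

Thus $W$ vanishes at two abscissas. The value of a line at any other abscissa is a fixed linear combination of its values at these two, so $W\equiv0$. By \eqref{eq:est}, $f_m(a)\to f^*(a)$ and $f_m(b)\to f^*(b)$, which is the assertion.
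\end{proof}

\subsection{Feasibility}
Like \eqref{eq:claim}, Proposition \ref{prop:main} concerns infinite runs. We now check that the added constraints leave room for them.

\begin{proposition}\label{prop:feas}
As long as no label $0$ has been measured, the set of next positions allowed by the constraints of Algorithm \ref{alg}, apart from the dynamics, contains an open disc.
\end{proposition}
\begin{proof}
Here $V_t$ is open, so $W_t>0$ everywhere. Let $(x,z)=\zeta(t)$, which is not uncertain. For $P1'$, move vertically to the midpoint of $[L_t(x),U_t(x)]$. There \eqref{C1} is strict, so all nearby points satisfying \eqref{C2} are allowed.

For $P2'$, rescale the abscissa and subtract an affine function from the ordinate, so that $[a,b]=[0,1]$, $\delta<\frac12$ and
\[
U_t(0)=-L_t(0)=A,\qquad U_t(1)=-L_t(1)=B .
\]
This preserves labels, \eqref{C1} and parallelism. The compact set $\overline{V_t}$ consists of the lines that satisfy the label inequalities weakly. Choose $f,g\in\overline{V_t}$ with $f(0)=-A$ and $g(1)=B$. The line through $(0,-A)$ and $(1,B)$ lies between $f$ and $g$ on $[0,1]$, which contains all the data abscissas. Hence it belongs to $\overline{V_t}$. Likewise, so does the line through $(0,A)$ and $(1,-B)$. By convexity, every slope of modulus less than $A+B$ is the slope of a candidate.

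The point $(x,z)$ was uncertain before it was measured, so it lies on a line of $\overline{V_t}$. By symmetry assume $x\le\frac12$. Then
\[
|z|\le(1-x)A+xB\le(1-x)(A+B).
\]
For small $\epsilon>0$, the move to $(1,\epsilon z)$ has slope of modulus less than $A+B$, and satisfies \eqref{C1} and \eqref{C3} strictly. All nearby points satisfying \eqref{C2} are therefore allowed.
\end{proof}

Call the agent \emph{approximately controllable} if from every state it can reach every open disc by a finite sequence of controls. We treat such a sequence as one move, with a measurement at its end. Should a label $0$ occur, the agent from then on measures at any uncertain points satisfying \eqref{C1}, and stops if only one candidate is left.

\begin{corollary}\label{cor}
An approximately controllable agent can always carry out this procedure, and its estimates converge to $f^*$ for every true line $f^*$.
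\end{corollary}
\begin{proof}
If no label $0$ occurs, apply Propositions \ref{prop:feas} and \ref{prop:main}. After a label $0$ at abscissa $\xi$, all candidates pass through the measured point. Then $W_t(x)=e_t|x-\xi|$, where $e_t$ is the length of the interval of candidate slopes. While $e_t>0$, the uncertain points satisfying \eqref{C1} contain an open disc. Inequality \eqref{eq:cut}, which is trivial for a label $0$, gives $e_{t+1}\le(1-\alpha)e_t$. Now use \eqref{eq:est}.
\end{proof}

\section{Examples}\label{sec:ex}
The failure of CFC does not depend on the special dynamics of Section \ref{sec:analysis}. The agent simulated in \cite{rj} is the unicycle
\begin{align*}
\theta(t+1)&=\theta(t)+w(t),\\
\zeta(t+1)&=\zeta(t)+v(t)\big(\cos\theta(t+1),\sin\theta(t+1)\big).
\end{align*}
Here $v\in\{0,0.1,\dots,2\}$, $w$ ranges over the grid of spacing $\gamma=0.01$ through $0$ in $[-\frac\pi2,\frac\pi2]$, and $\varrho=0.1$. The objective is $0.9v^2-0.1w^2$. The best action is thus $(v,w)=(2,0)$, the next best are $(2,\pm\gamma)$, and all others are strictly worse.

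Let $h=2\sin\gamma$, $\theta(0)=0$ and
\begin{gather*}
p_1=(0,0),\quad p_2=(0,1),\\
p_3=(-200,1),\quad p_4=(-200,0).
\end{gather*}
Let the true line be $z=c^*$ with $0<c^*<h$. Then $K=1/200<\tan\gamma$. So $E_{\rho,t}$ contains $0$ and none of $\pm\gamma,\pm2\gamma$. As in the formulation of $P1$ and $P2$, the position ranges over $\mathbb R^2$.

We claim that under CFC the agent always has speed $2$, that its headings cycle through $\gamma,0,-\gamma,0$, and that its heights cycle through $h,h,0,0$. Suppose this is so up to stage $t$. For $x'>x(t)$, a line through $(x',0)$ with small negative slope is a candidate, and so is a line through $(x',h)$ with small positive slope. Both points are therefore uncertain.
\begin{itemize}
\item When $P1$ is solved, the heading is $0$ and $(2,0)$ is forbidden. Turning away from the true line leads into a region of certainty, because $\tan\gamma>K$. Turning towards it by $\gamma$ at speed $2$ is feasible, and so is the unique solution. The label flips.
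\item When $P2$ is solved, the heading is $\pm\gamma$. Of the three best actions, exactly one is feasible: the one that restores the heading $0$. The label is unchanged.
\end{itemize}
This proves the claim. The run is infinite and its data do not depend on $c^*\in(0,h)$. So $c_m\to c^*$ for at most one of these intercepts.

The same unicycle is approximately controllable. With $v=0$ it turns on the spot, and the multiples of $\gamma$ are dense modulo $2\pi$. Every vector in the plane is a finite sum of vectors of length $0.1$, each of which can thus be approximated by a turn followed by a step. Corollary \ref{cor} therefore identifies every true line with this agent.

\section{Conclusion and Future Work}\label{sec:concl}
Visiting only uncertain points does not identify a linear classifier, and the convergence statement of \cite{rj} fails for this reason. With the added constraints, each measurement removes a fixed fraction of the local uncertainty, and convergence follows from inequality \eqref{eq:cut}. We have not characterized the dynamics for which the unchanged algorithm succeeds, bounded the control cost of the corrected one, or treated noisy labels.

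\begin{thebibliography}{9}
\bibitem{mitchell} T. M. Mitchell, ``Generalization as search,'' \emph{Artificial Intelligence}, vol. 18, pp. 203--226, 1982.
\bibitem{cal} D. Cohn, L. Atlas, and R. Ladner, ``Improving generalization with active learning,'' \emph{Machine Learning}, vol. 15, pp. 201--221, 1994.
\bibitem{chen} L. Chen, H. Hassani, and A. Karbasi, ``Near-optimal active learning of halfspaces via query synthesis in the noisy setting,'' in \emph{Proc. AAAI}, 2017. arXiv:1603.03515.
\bibitem{lipor} J. Lipor, B. Wong, D. Scavia, B. Kerkez, and L. Balzano, ``Distance-penalized active learning using quantile search,'' \emph{IEEE Trans. Signal Processing}, vol. 65, 2017. arXiv:1509.08387.
\bibitem{kearns} P. Kearns, B. Jedynak, and J. Lipor, ``A finite-horizon approach to active level set estimation,'' arXiv:2310.11985, 2023.
\bibitem{sartori} G. Sartori, ``Navigation and estimation of separative labelling curves,'' Master's thesis, University of Padova, 2023.
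\bibitem{rj} A. Raghavan and K. H. Johansson, ``Motion planning for identification of linear classifiers,'' arXiv:2403.15687, 2024.
\bibitem{rjcdc} A. Raghavan and K. H. Johansson, ``Motion planning for the identification of linear classifiers with noiseless data: A greedy approach,'' \emph{IEEE Conference on Decision and Control}, 2024.
\bibitem{kelley} J. E. Kelley, Jr., ``The cutting-plane method for solving convex programs,'' \emph{J. Soc. Indust. Appl. Math.}, vol. 8, pp. 703--712, 1960.
\end{thebibliography}
\end{document}
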